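# A Short Proof of Convergence of the Penalty Method for Bilevel Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Dinh and Muu on penalization of bilevel equilibrium problems in $\mathbb R^n$. The bifunctions are upper semicontinuous in the first argument and convex in the second, and the lower one is pseudomonotone. Cluster points of the penalized solutions then solve the bilevel problem. If the upper bifunction is strongly monotone and the lower one is coercive, the penalized solutions exist and converge. The proof rests on one inclusion between sets and quotes only Brouwer's theorem and the existence of an affine minorant of a convex function. It also shows that solvability of the lower problem can replace coercivity. For smooth, strictly pseudo-$\nabla$-monotone data, we add a direct proof of the companion theorem on stationary points of the regularized gap function.

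## 1. Introduction

Throughout, $C\subset\mathbb R^n$ is nonempty, closed and convex. An *equilibrium bifunction* is a function $\phi:C\times C\to\mathbb R$ that vanishes on the diagonal, and its solution set is
$$S_\phi=\{x\in C:\ \phi(x,y)\ge0\ \ \forall y\in C\}.$$
Two equilibrium bifunctions $f$ and $g$ define the bilevel problem
$$\text{find } \bar x\in S_g \text{ such that } f(\bar x,z)\ge 0\quad\forall z\in S_g. \tag{1.1}$$
The penalty method removes the implicit constraint $\bar x\in S_g$ by solving, for small $\epsilon>0$, the problem
$$\text{find } x\in C \text{ such that } f_\epsilon(x,y):=g(x,y)+\epsilon f(x,y)\ge0\quad\forall y\in C. \tag{1.2}$$

Penalty schemes were studied in [1] for two-level variational inequalities and in [2] for equilibrium problems. Dinh and Muu [3, Theorem 2.9] proved that the solutions of (1.2) converge when $g$ is pseudomonotone and coercive and $f$ is strongly monotone. In that case $f_\epsilon$ need not be pseudomonotone. Closely related is the theorem of Hung and Muu [4], which assumes $S_g\ne\emptyset$ and a growth condition on $f$ in place of coercivity. Regularization under weak coercivity conditions is treated in [5], and with strictly pseudomonotone regularizers in [6].

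The proof in [3] has five parts: a growth proposition, a uniform coercivity corollary, a quoted existence theorem, a passage to the limit, and a separate study of the upper problem on the convex set $S_g$. An estimate of Muu and Quy [7] shortens the first part, and this combination is the simplest earlier proof known to us. We simplify it in two further ways. First, one inclusion gives both the uniform bound and the upper-level inequality. Second, the study of the upper problem is not needed: convexity of $S_g$ is never used, and no existence theorem is applied on $S_g$. The individual tools are known and are credited where they appear. The gain is that fewer steps and fewer hypotheses suffice.

Section 2 contains the proof, including that of the existence theorem. Section 3 proves the stationary point theorem [3, Theorem 3.8] without the gradient formula for the gap function. Section 4 draws the consequences for Tikhonov regularization.

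## 2. Convergence of the Penalty Method

We begin with the standard terminology.

**Definition 2.1.** An equilibrium bifunction $\phi$ is

- (a) *strongly monotone* with modulus $\beta>0$ if $\phi(x,y)+\phi(y,x)\le-\beta\|x-y\|^2$ for all $x,y\in C$;
- (b) *pseudomonotone* if $\phi(x,y)\ge0$ implies $\phi(y,x)\le0$;
- (c) *coercive* if there are a compact set $B$ and $y_0\in B\cap C$ with $\phi(x,y_0)<0$ for all $x\in C\setminus B$.

Our regularity assumption is the following.

**(A)** $\phi$ is an equilibrium bifunction, each $\phi(\cdot,y)$ is upper semicontinuous on $C$, and each $\phi(x,\cdot)$ is convex on $C$.

Under (A), the set
$$L_\phi(y)=\{x\in C:\ \phi(x,y)\ge0\}$$
is closed and contains $y$, and $S_\phi=\bigcap_{y\in C}L_\phi(y)$.

We use two textbook facts. A continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point (Brouwer). A real-valued convex function on a nonempty convex subset of $\mathbb R^n$ is bounded below by an affine function [8, Corollary 12.1.2].

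The next lemma is the classical noncompact form of Ky Fan's inequality [9, 10]. We include its proof, which is the partition of unity argument of Browder [11].

**Lemma 2.2.** *If $\phi$ satisfies (A) and $L_\phi(y_0)$ is bounded for some $y_0\in C$, then $S_\phi\neq\emptyset$.*

*Proof.* Suppose $S_\phi=\emptyset$. Since $L_\phi(y_0)$ is compact, there are $y_1,\dots,y_m\in C$ with $\bigcap_{i=0}^mL_\phi(y_i)=\emptyset$. The functions $d_i(x)=\operatorname{dist}(x,L_\phi(y_i))$ therefore have a positive sum. Put $\lambda_i=d_i/\sum_jd_j$. The continuous map $x\mapsto\sum_i\lambda_i(x)y_i$ has a fixed point $x$ in the convex hull of $y_0,\dots,y_m$. As $\lambda_i(x)>0$ implies $\phi(x,y_i)<0$, convexity gives the contradiction
$$0=\phi(x,x)\le\sum_i\lambda_i(x)\phi(x,y_i)<0.\qquad\square$$

**Theorem 2.3.** *Let $f$ and $g$ satisfy (A), let $g$ be pseudomonotone, and let $0<\epsilon_k\to0$.*

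1. *If $x_k\in S_{f_{\epsilon_k}}$ for all $k$, then every cluster point of $\{x_k\}$ solves (1.1).*
2. *Assume also that $f$ is strongly monotone, and that $g$ is coercive or $S_g\ne\emptyset$. Then (1.2) is solvable for every $\epsilon>0$, problem (1.1) has exactly one solution, and every sequence $x_k\in S_{f_{\epsilon_k}}$ converges to it.*

*Proof.* If $g(x,z)\le0$ and $f(x,z)<0$, then $f_\epsilon(x,z)<0$. Hence, for all $z\in C$ and $\epsilon>0$,
$$S_{f_\epsilon}\subset L_{f_\epsilon}(z)\subset P(z)\cup L_f(z),\qquad\text{where } P(z)=\{x\in C:\ g(x,z)>0\}. \tag{2.1}$$
By pseudomonotonicity, $P(z)=\emptyset$ for every $z\in S_g$.

(1) Pass to a subsequence with $x_k\to\bar x$, and fix $y\in C$. By upper semicontinuity, the numbers $f(x_k,y)$ have an upper bound $M$. Thus $g(x_k,y)\ge-\epsilon_kM$, and so $g(\bar x,y)\ge\limsup_k g(x_k,y)\ge0$. This shows that $\bar x\in S_g$. For each $z\in S_g$, inclusion (2.1) puts every $x_k$ in the closed set $L_f(z)$, whence $f(\bar x,z)\ge0$.

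(2) Choose $z$ with $P(z)$ bounded: take $z=y_0$ if $g$ is coercive, and any $z\in S_g$ otherwise. Since $f(z,\cdot)$ has an affine minorant, there are constants $a,b$ such that every $x\in L_f(z)$ satisfies
$$\beta\|x-z\|^2\le-f(x,z)-f(z,x)\le-f(z,x)\le a+b\|x-z\|. \tag{2.2}$$
So the last set in (2.1) is bounded, and it does not depend on $\epsilon$. By Lemma 2.2, each $S_{f_\epsilon}$ is nonempty. Every sequence $x_k\in S_{f_{\epsilon_k}}$ is bounded, so it has cluster points, and these solve (1.1) by part (1). Any two solutions $u,v$ of (1.1) coincide, because
$$0\le f(u,v)+f(v,u)\le-\beta\|u-v\|^2.$$
Thus (1.1) has exactly one solution. It is the only cluster point of the bounded sequence $\{x_k\}$, which therefore converges to it. $\square$

**Remark 2.4.** Theorem 2.3 contains both assertions of [3, Theorem 2.9]. It omits two hypotheses stated there: pseudomonotonicity of $f$ in part (1), and lower semicontinuity of $f$ and $g$ in the second argument. The condition $S_g\ne\emptyset$, which may replace coercivity, is also necessary for (1.1) to have a solution.

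**Remark 2.5.** Estimate (2.2) is the usual coercivity argument, as in [7], and replaces [3, Proposition 2.4]. The limit argument in part (1) is that of [3]. Inclusion (2.1) merges two steps of that paper: at $z=y_0$ it does the work of Corollary 2.6, and at $z\in S_g$ it gives inequality (2.15) there.

## 3. Descent for the Gap Function

Fix $\epsilon>0$, and let $f,g$ be equilibrium bifunctions that are convex in the second argument. Let $l:C\times C\to[0,\infty)$ be differentiable and strongly convex in the second argument, with $l(x,x)=0$ and $\nabla_yl(x,x)=0$ for all $x\in C$. The regularized gap function [12] of (1.2) is
$$\varphi_\epsilon(x)=-\min_{y\in C}g_\epsilon(x,y),\qquad g_\epsilon=f_\epsilon+\epsilon l. \tag{3.1}$$
We assume in this section that $g_\epsilon$ is differentiable and that $\nabla_xg_\epsilon$ is continuous on $C\times C$. This is the smooth setting of [3, Section 3], where continuity of $\nabla_xl$ is left implicit. The minimum in (3.1) is attained at a unique point $y_\epsilon(x)$, since $g_\epsilon(x,\cdot)$ is continuous and strongly convex.

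**Definition 3.1** (see [3]). A differentiable bifunction $h$ is *strictly pseudo-$\nabla$-monotone* if, for all distinct $x,y\in C$,
$$\langle\nabla_xh(x,y),y-x\rangle\le0\ \Longrightarrow\ \langle\nabla_yh(x,y),y-x\rangle>0. \tag{3.2}$$

Stationary points of the gap function were shown to be solutions in [13] under strict $\nabla$-monotonicity, and in [3] under (3.2). The proof in [3] combines a sign argument with a quoted formula of Danskin type for $\nabla\varphi_\epsilon$. We keep the sign argument and replace the formula by a one-sided estimate.

**Theorem 3.2.** *In the setting of this section, let $g_\epsilon$ be strictly pseudo-$\nabla$-monotone. If $x\in C$ does not solve (1.2) and $d=y_\epsilon(x)-x$, then there is $c>0$ such that*
$$\varphi_\epsilon(x+td)\le\varphi_\epsilon(x)-ct\quad\text{for all small } t>0. \tag{3.3}$$
*Consequently, every stationary point of $\varphi_\epsilon$, that is, every $\bar x\in C$ with $\langle\nabla\varphi_\epsilon(\bar x),w-\bar x\rangle\ge0$ for all $w\in C$, solves (1.2).*

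*Proof.* Write $h=g_\epsilon$ and $y=y_\epsilon(x)$. Minimality of $y$ gives
$$\langle\nabla_yh(x,y),w-y\rangle\ge0\quad\forall w\in C. \tag{3.4}$$
If $y=x$, then convexity and $\nabla_yl(x,x)=0$ yield $f_\epsilon(x,w)\ge\langle\nabla_yh(x,x),w-x\rangle\ge0$ for all $w\in C$, contrary to the assumption on $x$. So $y\ne x$. Taking $w=x$ in (3.4) and using the contrapositive of (3.2), we obtain
$$\langle\nabla_xh(x,y),d\rangle>0. \tag{3.5}$$

By continuity, there are $c>0$ and $\delta\in(0,1]$ such that $\langle\nabla_xh(x+td,w),d\rangle\ge c$ whenever $0\le t\le\delta$, $w\in C$ and $\|w-y\|\le\delta$. For these $t$ and $w$, the mean value theorem and strong convexity give, with a constant $\mu>0$,
$$h(x+td,w)\ge h(x,w)+ct\ge h(x,y)+ct+\mu\|w-y\|^2. \tag{3.6}$$
For small $t$ we also have $h(x+td,y)<h(x,y)+\mu\delta^2$. Then (3.6) shows that $h(x+td,w)>h(x+td,y)$ for all $w\in C$ with $\|w-y\|=\delta$. By convexity the same holds when $\|w-y\|>\delta$. Hence $y_\epsilon(x+td)$ lies within distance $\delta$ of $y$, and substituting it for $w$ in (3.6) proves (3.3).

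Finally, if $\nabla\varphi_\epsilon(x)$ exists, (3.3) gives $\langle\nabla\varphi_\epsilon(x),y-x\rangle\le-c$, so $x$ is not stationary. $\square$

**Remark 3.3.** This proves Theorem 3.8 and Proposition 3.9 of [3] together. Continuity of $\nabla_xg_\epsilon$ is used only after (3.5). If one grants instead the formula $\nabla\varphi_\epsilon(x)=-\nabla_xg_\epsilon(x,y_\epsilon(x))$, as in [3], both results already follow from (3.5).

## 4. Application to Tikhonov Regularization

Problem (1.2) is also the Tikhonov regularization of the lower problem, with regularizer $f$. The theorem of Hung and Muu [4], in the form quoted in [3, Theorem 4.1], assumes that for some $\delta>0$ and $x^g\in C$,
$$|f(x,y)|\le\delta\|x-x^g\|\,\|y-x\|\quad\forall x,y\in C. \tag{4.1}$$
Theorem 2.3 gives its conclusion without this condition.

**Corollary 4.1.** *Let $f$ and $g$ satisfy (A), with $f$ strongly monotone and $g$ pseudomonotone. The following are equivalent.*

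- *(a) Each $S_{f_\epsilon}$, $\epsilon>0$, is nonempty, and every selection $x(\epsilon)\in S_{f_\epsilon}$ converges as $\epsilon\to0^+$.*
- *(b) Each $S_{f_\epsilon}$, $\epsilon>0$, is nonempty, and some selection satisfies $\limsup_{\epsilon\to0^+}\|x(\epsilon)\|<\infty$.*
- *(c) $S_g\neq\emptyset$.*

*When they hold, the limit in (a) is the unique solution of (1.1).*

*Proof.* Clearly (a) implies (b). Under (b), the sequence $x(1/k)$ has a cluster point, which lies in $S_g$ by Theorem 2.3(1). Under (c), Theorem 2.3(2) applies to every positive sequence $\epsilon_k\to0$, which gives (a) and identifies the limit. $\square$

Combining the two main theorems, we can replace the penalized solutions by stationary points.

**Corollary 4.2.** *Assume the hypotheses of Theorem 2.3(2), and those of Theorem 3.2 for each $\epsilon=\epsilon_k$. If $x_k$ is a stationary point on $C$ of the function $\varphi_{\epsilon_k}$ in (3.1), then $\{x_k\}$ converges to the unique solution of (1.1).*

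*Proof.* Theorem 3.2 gives $x_k\in S_{f_{\epsilon_k}}$, so Theorem 2.3(2) applies. $\square$

## 5. Conclusion

Under the hypotheses of Theorem 2.3(2), inclusion (2.1) accounts for the solvability of the penalized problems, the boundedness of their solutions, and the upper-level inequality in the limit. The solution of the bilevel problem is obtained as that limit, so it needs no existence theory of its own. The same argument covers the coercive setting of Dinh and Muu and the noncoercive setting of Hung and Muu, the latter without condition (4.1).
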